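# What Is the Norm of the Optimal Classifier Worth in Active Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner decides which instances get labeled. Zhang, Mahdavi and Jin proposed that, when a linear function $w_*$ minimizes a convex surrogate risk, revealing $\|w_*\|$ can reduce the label complexity exponentially under Tsybakov noise with $\kappa>1$. We ask how many labels this one number saves. If the support of the data lies in the unit ball and contains the unit sphere, it saves at most a polylogarithmic factor. One algorithm, given no information about the norm, comes within this factor of the best learner that knows it, for every calibrated convex loss, dimension, norm and accuracy. The condition on the support cannot be dropped. For every $\kappa\in(1,2]$, after an arbitrarily thin region is cut out of the ball, there is a convex loss for which $O(\log\frac1\varepsilon)$ labels suffice with the norm and $\Omega(\varepsilon^{-2(\kappa-1)})$ labels are needed without it.

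## 1 Introduction

Active learning tries to save labels by choosing where to ask for them. Under the Tsybakov condition with parameter $\kappa>1$, the minimax excess risk after $n$ labels is $n^{-\kappa/(2\kappa-2)}$ up to logarithms [4, 14], so the savings are only polynomial. Zhang, Mahdavi and Jin [15] suggested a way around this rate. They assume that a linear function $w_*$ minimizes a convex risk over all measurable functions, and that the learner is told $R=\|w_*\|$. They do not compare such a learner with the best learner that has the same model but is not told $R$. Moreover, as we show in Lemma 1, the logarithmic case of their bound never occurs. The value of the norm is therefore left open.

We give two answers. First, for bounded orthogonally invariant distributions, and more generally when the support lies in the unit ball and contains the unit sphere, the norm is worth at most a polylogarithmic factor. Whatever accuracy $\varepsilon$ can be guaranteed with $n$ labels and the exact norm, our algorithm reaches it with $n\,\mathrm{polylog}(nd/\varepsilon)$ labels, without even a bound on the norm (Theorem 2). No smoothness or noise condition is needed. Second, there are distributions arbitrarily close to the uniform one on which the norm yields exactly the exponential reduction envisaged in [15] (Theorem 3).

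The first result does not work by estimating $R$, which may be unidentifiable. We show that the existence of a good learner forces the label probability to change steeply at some margin that can be reached. Which margin is best depends on $R$. However, among the margins that are equally steep on a *relative* scale, the smallest serves for every $R$. This leaves a short list of candidates, each of which can be located through its label probability alone.

## 2 Related Work

Margin-based active learning of halfspaces goes back to [1], and nearly matching lower bounds under Tsybakov noise appear in [14]. These results concern the worst case over a noise class. Upper bounds under a well-specified surrogate loss are given in [9, 15]. For smooth likelihoods, [5] obtains nearly optimal rates in terms of Fisher information, and [16] gives an algorithm for logistic regression that is polynomially competitive with the optimal one. Our comparison holds loss by loss, includes losses with kinks, and loses no power of $n$ or $d$.

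The closest technical work is on ridge bandits [13, 12], where a known monotone function of $w_*^\top x$ is observed in additive noise and $\|w_*\|=1$ is assumed. For general links, the upper and lower bounds of [13] on the cost of reaching constant correlation do not match. The upper bound involves local increments of the link, the lower bound involves its values, and the increments are conjectured there to be the right quantity. Our Lemma 3 is a lower bound of the increment type for binary labels. We know of no earlier algorithm that is nearly optimal for every monotone link, even when the norm is given.

Several of our tools are borrowed. Improving an estimate along random orthogonal directions is used in [11, 13], and reducing halfspace learning to planar searches in [6]. Searching for a prescribed label probability is the noisy binary search of [10, 8]. Lemma 2 is a reference-model bound of the kind developed in [7]. Lemma 3 uses the classical device of proving a converse with side information.

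## 3 Assumptions

### 3.1 Notations

Let $d\ge2$, and let $\mathcal X$, a subset of the unit ball of $\mathbb R^d$, be the support of the marginal distribution. Write $w_*=Ru$ with $R>0$ and $\|u\|=1$. A learner adaptively queries points of $\mathcal X$, receives a fresh label in $\{-1,+1\}$ for each query, and outputs a unit vector. It *succeeds* if the output is within angle $\varepsilon$ of $u$. Throughout, $\varepsilon,\delta\in(0,1/4]$. Appendix A shows that our upper bounds also hold for selective sampling from an unlimited unlabeled stream.

Let $N_R(\varepsilon)$ be the least number of labels with which some learner that knows $R$, the loss and the marginal succeeds with probability at least $3/4$ for every $u$.

We write $c,C$ for positive universal constants that may change between occurrences. Let $Z$ denote a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Then $\mathrm EZ^2=1/(d-1)$ and $\mathrm EZ^4\le3(\mathrm EZ^2)^2$. The Paley–Zygmund inequality and [2, Lemma 2.2] give
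$$
\Pr\Big(|Z|\ge\frac1{2\sqrt d}\Big)\ge\frac3{16},\qquad \Pr(Z\ge z)\le e^{-(d-1)z^2/2}\quad(0\le z<1). \tag{1}
$$

### 3.2 Assumptions

- **Assumption (I).** $\mathrm E[Y\mid X=x]=m(w_*^\top x)$, where $m:\mathbb R\to[-1,1]$ is known, odd and nondecreasing.
- **Assumption (II).** $\mathcal X$ contains the unit sphere.

After rescaling, Assumption (II) covers every nondegenerate bounded orthogonally invariant distribution. It also covers every positive density on the ball or the sphere.

### 3.3 Justification for Assumption (I)

Let $\phi$ be convex and classification-calibrated, which means that $\phi'(0)$ exists and is negative [3]. Let $\phi'$ denote the average of the one-sided derivatives, and put
$$
\lambda(t)=\max\{0,-\phi'(t)\},\qquad m(t)=\frac{\lambda(-t)-\lambda(t)}{\lambda(-t)+\lambda(t)}.
$$
Then $m$ is odd and nondecreasing. If $\phi$ is differentiable at $\pm t$, the first-order condition shows that $t$ can minimize the conditional $\phi$-risk at $x$ only if $\mathrm E[Y\mid X=x]=m(t)$. So when $w_*^\top X$ has no atoms, the assumption of [15] that $w_*$ minimizes the $\phi$-risk over all measurable functions implies (I) almost surely. We use this version of the conditional law on all of $\mathcal X$.

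### 3.4 The Conditions of Zhang, Mahdavi and Jin

Besides this assumption and $\|X\|\le1$, Theorem 6 of [15] requires that $\phi$ be $L$-Lipschitz and that its $\psi$-transform [3], written $\Psi$ here, satisfy $\Psi(z)\ge az^\gamma$. It also requires, for unit vectors $w$ with binary excess risk $\mathcal E(w)$,
$$
\ell_-\|w-u\|^{\gamma_-}\le\mathcal E(w)\le\ell_+\|w-u\|^{\gamma_+},\qquad
\Pr\{\operatorname{sign}w^\top X\ne\operatorname{sign}u^\top X\}\le\mu\,\mathcal E(w)^{1/\kappa}, \tag{2}
$$
with $\gamma_-\ge\gamma_+$. The resulting label bound is logarithmic when $\alpha=\gamma(\gamma_--\gamma_+/\kappa)-1\le0$.

**Lemma 1.** *These conditions force $\gamma>1$ and $\alpha\ge1/(\gamma-1)>0$.*

*Proof.* Let $z=|\mathrm E[Y\mid X=x]|$ and $t=|w_*^\top x|$. By Jensen's inequality, the minimal conditional $\phi$-risk at $x$ is at least $\phi(0)-Lzt$. Hence $az^\gamma\le\Psi(z)\le Lzt$.

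Take a unit vector $w$ with $\Pr(w^\top X=0)=0$ and let $h=\|w-u\|$. Where $w$ and $u$ disagree we have $t\le Rh$, so $z=0$ or $z^{\gamma-1}\le LRh/a$. If $\gamma\le1$, this gives $\mathcal E(w)=0$ for small $h$, contradicting (2). Thus $\gamma>1$ and
$$
\mathcal E(w)\le\mu\,\mathcal E(w)^{1/\kappa}(LRh/a)^{1/(\gamma-1)}.
$$
Using the lower bound in (2) and letting $h\to0$, we get $\gamma_-(1-1/\kappa)\ge1/(\gamma-1)$. Since $\gamma_+\le\gamma_-$, the claim follows. ∎

## 4 Algorithm

The algorithm receives $\varepsilon$, $\delta$ and an integer $n\ge1$, the budget of the learner it competes with. Set
$$
\Lambda=\Big\lceil C_0\log\frac{nd}{\varepsilon\delta}\Big\rceil,\qquad H=C_1\Lambda,\qquad B=n\Lambda^5,\qquad M_\nu=\lceil B\nu^2\rceil .
$$
A *precision* $\nu$ is a power of two in $[B^{-1/2},1]$. There are at most $\Lambda$ precisions. The universal constant $C_1\ge1$ comes from Theorem 1. The universal constant $C_0$ is chosen last and is sufficiently large. No other constant depends on it.

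We work on the variance-stabilized scale $F=\arcsin m$, and put $G(t)=F(Rt)$. We call $u^\top x$ the *level* of $x$ and $G(u^\top x)$ its *signal*. The algorithm knows $F$ but not $G$.

**Comparisons.** To *measure* $x$ at precision $\nu$, query it $\lceil4\Lambda/\nu^2\rceil$ times and take the arcsine of the average label. To *compare* $x$ with $x'$, measure both. Answer with the sign of the difference if its absolute value exceeds $2\nu$, and with $0$ otherwise.

**Critical values.** For $j=0,\dots,2\Lambda$, consider the set
$$
\big\{\tau>0:\ F\big((1+2^{-j})\tau+\big)-F(\tau-)\ge12\nu\big\}, \tag{3}
$$
where $F(\cdot\pm)$ are one-sided limits. The difference in (3) is upper semicontinuous in $\tau$ and tends to $0$ as $\tau\to0$. So the set has a least element $\tau_{\nu,j}$ whenever it is nonempty. The *critical values* for $\nu$ are $0$ and the numbers $F(\tau_{\nu,j}-)+6\nu$. The algorithm uses nothing else about the loss.

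**Two tests.** Given orthonormal vectors $v,g$, let $x(\psi)=v\cos\psi+g\sin\psi$. Each test runs at a precision $\nu$ and tries to find the sign of $u^\top g$.

- The *blind test* draws $\psi\in[e^{-\Lambda},\pi]$ with $\log\psi$ uniform, and compares $x(\psi)$ with $x(-\psi)$.
- The *guided test* does the following for each critical value $y$. Start from $[\psi_1,\psi_2]=[0,\pi]$ and bisect $2\Lambda$ times. The midpoint replaces $\psi_1$ if the measurement there is at least $y$, and replaces $\psi_2$ otherwise. Then compare $x(\psi_i)$ with $x(-\psi_i)$ for $i=1,2$. The test returns the first nonzero answer, or $0$ if there is none.

A *batch* applies one test at precision $\nu$ to $M_\nu$ independent uniform unit vectors $g_i\perp v$, obtaining answers $\sigma_i$. It outputs $\sum_i\sigma_ig_i$ normalized to unit length, or $0$ if this sum vanishes.

> **Algorithm 1: Active Learning without the Norm**
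>
> 1. For each precision $\nu$, draw $M_\nu$ uniform unit vectors $x$ and compare $x$ with $-x$. Set $v=\sigma x$ for the first nonzero answer $\sigma$. If there is none, choose $v$ arbitrarily.
> 2. For $\varrho=1,2^{-1/2},2^{-1},\dots$, as long as $\varrho>\varepsilon/2$, run one epoch. The first epoch has $\Lambda\lceil17H^2\rceil$ steps and the others have $\lceil17H^2\rceil$. In each step:
>    - run $\Lambda$ batches for each precision and each test, and let $z$ be the average of all their outputs;
>    - replace $v$ by the unit vector along $v+\frac{\varrho}{2H}z$.
> 3. Return $v$.

## 5 Analysis

We first derive what the existence of a good learner implies about $G$. We then show that Algorithm 1 can exploit these properties, and finally remove Assumption (II). The longer proofs are in the appendices.

### 5.1 Basics

Two labels with signals $a,b\in[-\pi/2,\pi/2]$ have Hellinger affinity $\cos\frac{a-b}2$. Their Kullback–Leibler divergence lies between $-2\log\cos\frac{a-b}2$ and their $\chi^2$-divergence, so
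$$
\frac{(a-b)^2}4\le\mathrm{KL}(a\|b)\le\frac{(\sin a-\sin b)^2}{\cos^2b}. \tag{4}
$$
By Chernoff's bound, a measurement errs by more than $\nu$ with probability at most $2e^{-\Lambda}$. We analyze the *ideal run*, in which a measurement of a signal $a$ is projected onto $[a-\nu,a+\nu]$. In this run a comparison has three properties.

- **(P1)** A nonzero answer equals the sign of $u^\top(x-x')$.
- **(P2)** The answer is nonzero if the signals differ by more than $4\nu$.
- **(P3)** Raising the larger signal or lowering the smaller one does not reduce the probability of a nonzero answer.

The last property follows by coupling the labels monotonically.

For $\theta\in[0,\pi/2]$, let $G_\theta(t)$ be $G$ evaluated at the projection of $t$ onto $[-\cos\theta,\cos\theta]$. Define
$$
\omega(\theta,\beta)=\sup\big\{|G(\cos\alpha)-G(\cos\alpha')|:\ \alpha,\alpha'\in[\theta,\pi-\theta],\ |\alpha-\alpha'|\le\beta\big\}.
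$$
This is the modulus of continuity of $\alpha\mapsto G_\theta(\cos\alpha)$ on $[0,\pi]$. It is nonincreasing in $\theta$, and subdividing intervals gives
$$
\omega(\theta,\lambda\beta)\le\lceil\lambda\rceil\,\omega(\theta,\beta). \tag{5}
$$

We need two lower bounds. The first holds for any prior.

**Lemma 2.** *Suppose (I) holds. Draw $w_*$ from a prior under which $u$ lies in any given cap of angular radius $\varepsilon$ with probability at most $1/2$. If a learner with $n$ labels succeeds with probability at least $3/4$, then every measurable $b:\mathcal X\to[-\pi/2,\pi/2]$ satisfies*
$$
\sup_{x\in\mathcal X}\mathrm E\big(F(w_*^\top x)-b(x)\big)^2\ge\frac1{128n}.
$$

The second supplies the factor of the dimension that Lemma 2 misses.

**Lemma 3.** *Suppose (I) holds and $N_R(\varepsilon)\le n$. If $\theta\in[\varepsilon,\pi/2)$ and $d\cos^2\theta\ge\Lambda$, then*
$$
\omega\Big(\theta,\frac{\sin\theta}{\sqrt d}\Big)^2\ge\frac{c\,d\cos^2\theta}n .
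$$

For a number $s\in(0,1)$, which will be the level of the current estimate, put
$$
r=\sqrt{1-s^2},\qquad k=\max\{1,ds^2\},\qquad s_-=s\Big(1-\frac{r^2}{10\Lambda}\Big),\qquad\theta_-=\arccos s_- .
$$
Together, the two bounds show that $G$ is either steep somewhere below $s_-$, or rises at a level that a random query has a sufficient chance to reach.

**Lemma 4.** *Suppose (I) holds, $N_R(\varepsilon)\le n$ and $r\ge\varepsilon/4$. At least one of the following is true.*

*(a) $\omega(\theta_-,sr/\sqrt k)^2\ge ck/(n\Lambda^2)$.*

*(b) $k\le4\Lambda$, and some $t\in[s,1)$ satisfies*
$$
p(t)\,\big(G(t)-G(s_-)\big)^2\ge\frac c{n\Lambda},\qquad\text{where } p(t)=\Big(\frac{\sqrt{1-t^2}}r\Big)^{d-1}.
$$

### 5.2 Label Complexity When the Support Contains the Sphere

The guided test handles case (a) and the blind test handles case (b). By (P1), batches that use the wrong test or precision never point away from $u$. This gives the following guarantee for one step.

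**Theorem 1.** *Suppose (I) and (II) hold and $N_R(\varepsilon)\le n$. Consider a step of the ideal run that starts with $s=u^\top v\ge e^{-\Lambda/4}$ and $r\ge\varepsilon/4$. With probability at least $1-e^{-\Lambda/4}$,*
$$
u^\top z\ge sr/H .
$$

Iterating it gives our main result.

**Theorem 2.** *Suppose (I) and (II) hold. Algorithm 1 requests*
$$
O\Big(n\log^{13}\frac{nd}{\varepsilon\delta}\Big)
$$
*labels, with a universal implied constant. For every $w_*\ne0$ with $N_{\|w_*\|}(\varepsilon)\le n$, it succeeds with probability at least $1-\delta$.*

*Proof.* A test makes $O(\Lambda^2)$ measurements, so a batch costs $O(B\Lambda^3)$ labels. There are $O(\Lambda^2)$ batches in each of $O(\Lambda^3)$ steps. Including the initialization, the total is $O(B\Lambda^8)=O(n\Lambda^{13})$.

*Initialization.* Apply Lemma 2 with $u$ uniform and $b=0$. By monotonicity and symmetry, a uniform unit vector $x$ satisfies $\mathrm E\,G(u^\top x)^2\ge1/(128n)$ for every fixed $u$. Signals of absolute value at most four times the smallest precision contribute at most $64/B$ to this expectation. Split the others into the ranges $(4\nu,8\nu]$. Some precision then satisfies
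$$
\nu^2\Pr\big(|G(u^\top x)|>4\nu\big)\ge c/(n\Lambda).
$$
By (P2), a nonzero answer occurs except with probability $e^{-c\Lambda^4}$. At most $3B$ points are drawn, and each has $|u^\top x|<e^{-\Lambda/4}$ with probability at most $C\sqrt d\,e^{-\Lambda/4}$. Outside these events, (P1) gives $s\ge e^{-\Lambda/4}$.

*Epochs.* Suppose the conclusion of Theorem 1 holds at every step to which it applies. We claim that an epoch starting with $r\le\varrho$ ends with $r^2\le\varrho^2/2$. Put $\xi=\varrho/(2H)$. We always have $z\perp v$, $\|z\|\le1$ and $u^\top z\ge0$. The next iterate therefore satisfies
$$
\begin{aligned}
s'&\ge\frac{s(1+\xi r/H)}{\sqrt{1+\xi^2}}\ge s\sqrt{1+\xi^2}&&\text{if } r\ge\varrho/2,\\
s'&\ge\frac s{\sqrt{1+\xi^2}},\quad r'^2\le r^2+\xi^2\le\frac{\varrho^2}2&&\text{if } r<\varrho/2.
\end{aligned}
$$
Thus $s\ge e^{-\Lambda/4}$ is preserved, and so is $r^2\le\varrho^2/2$ once it holds. Until it holds, each step lowers $\log(1/s^2)$ by at least $\varrho^2/(8H^2)$. This nonnegative quantity starts at no more than $\Lambda/2$ in the first epoch and $2\varrho^2$ in later ones. The claim follows.

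At termination $s>0$ and $r\le\varepsilon/2$, so the angle is at most $\varepsilon$. All the excluded events, including any difference between the real and ideal runs, have total probability $O(n\sqrt d\,\Lambda^{13}e^{-\Lambda/4})$. This is at most $\delta$ when $C_0$ is large. ∎

**Remark.** The overhead does not depend on $R$ or on the loss, and we have not optimized its exponent. Given the critical values, the algorithm uses $O(d)$ elementary operations per label. If no budget is given, run it for $n=2^j$, $j\ge1$, with confidence parameter $\delta/(2j^2)$. With probability $1-\delta$, every output from $n\ge N_R(\varepsilon)$ onward is accurate. So one procedure is nearly optimal for all $R\in(0,\infty)$ at once.

### 5.3 Label Complexity for a Nearly Uniform Distribution

Fix $\kappa>1$. Let $m$ be the odd function with
$$
m(t)=\tfrac14t^{\kappa-1}\ \text{ on }[0,1],\qquad m(t)=\tfrac12\ \text{ on }(1,5],\qquad m(t)=1\ \text{ on }(5,\infty),
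$$
and let $\phi(t)=\int_t^\infty(1-m(y))\,dy$. This loss is nonnegative, convex, $2$-Lipschitz and calibrated. Under (I), the conditional $\phi$-risk at $x$ has derivative $m(t)-m(w_*^\top x)$ for almost every $t$. Hence $w_*$ minimizes both the convex and the binary risk over all measurable functions.

Let $w_0=2e_1+2e_d$. For $K\ge1$, let $\mathcal P_K$ be the uniform distribution on
$$
\big\{x:\ \|x\|\le1,\ \ |x_d|\le K\,\big||w_0^\top x|-1\big|\big\}. \tag{6}
$$
As $K\to\infty$, it converges in total variation to the uniform distribution on the ball.

**Theorem 3.** *Fix $d\ge2$, $\kappa>1$ and a sufficiently large $K$. Take the loss above and the marginal $\mathcal P_K$, and let $w_*$ range over $2\le\|w_*\|\le4$. The following hold with constants depending only on $d,\kappa,K$.*

1. *Condition (2) holds with parameter $\kappa$ and $\gamma_-=\gamma_+=\kappa$, and the disagreement coefficient is bounded.*
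2. *A learner that is told $\|w_*\|$ can succeed with probability $3/4$ for every $w_*$ using $O(\log\frac1\varepsilon)$ labels.*
3. *A learner that is not told $\|w_*\|$ needs $\Omega(\varepsilon^{-2\min\{\kappa-1,1\}})$ labels for the same guarantee.*

*On the full ball, $O(\log\frac1\varepsilon)$ labels suffice without the norm.*

**Remark.** Angle $\varepsilon$ corresponds to excess risk of order $\varepsilon^\kappa$. For $\kappa\le2$, part 3 is therefore exactly the rate $n^{-\kappa/(2\kappa-2)}$ of [4], and part 2 beats it exponentially. The mechanism is that the jump of $m$ reveals linear measurements of $w_*$ at logarithmic cost. At $w_0$ the support offers only $d-1$ independent ones, and the norm supplies the missing equation.

Some roughness of the loss is necessary for this. If $F$ is Hölder continuous on $[-R,R]$, then Lemma 2 with a two-point prior bounds $N_R(\varepsilon)$ below by a power of $1/\varepsilon$, for every $\mathcal X$ in the unit ball. This applies to the exponential and truncated quadratic losses considered in [15].

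## 6 Conclusion

We have compared active learning with and without the norm of the optimal classifier. When the support lies in the unit ball and contains the unit sphere, the norm saves at most a polylogarithmic factor for every calibrated convex loss. Removing an arbitrarily small part of the ball can make the saving exponential. We leave open whether the factor in Theorem 2 can be made constant, and whether that theorem extends to all convex supports.

## Appendix A. More Discussion about the Query Model

An unlimited unlabeled stream supplies a point within any distance $\xi>0$ of any desired query in $\mathcal X$. We check that these substitutes suffice.

Generate the $i$th label as $+1$ exactly when $m(w_*^\top x)\ge U_i$, with $U_i$ uniform on $[-1,1]$. Given $U_i$, the label is a threshold function of the level. Given its random seed, a learner with $N$ labels has fewer than $2^N$ possible queries. Substitution changes nothing unless one of these has a level within $\xi$ of the corresponding threshold.

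For Algorithm 1, run it in a uniformly random orthonormal frame. For Theorem 3, shift the search grids of Appendix F at random; the remaining queries there lie where $m$ is uniformly continuous. In both cases a union bound shows that the probability of any change tends to $0$ with $\xi$, uniformly in $w_*$.

## Appendix B. Proof of Lemma 2

Let $\Gamma$ be the supremum in the statement. Let $P$ be the joint law of $w_*$, the learner's seed and the labels. Let $Q$ be the law in which a query $x$ is answered with signal $b(x)$ instead. Put
$$
S_j=\sum_{i\le j}\big(F(w_*^\top x_i)-b(x_i)\big)^2 .
$$
Under $Q$ the transcript is independent of $w_*$. So the learner fails with probability at least $1/2$, and $Q(S_n>1/16)\le16n\Gamma$.

Let $\tilde P$ answer query $j$ with the true signal if $S_j\le1/16$, and with $b(x_j)$ otherwise. Then $\tilde P$ agrees with $P$ on $\{S_n\le1/16\}$. Since $\cos(y/2)\ge1-y^2/8$, the product of the one-step affinities between $\tilde P$ and $Q$ is at least $1-1/128$ along every path. The total affinity is the expectation of this product under the normalized geometric means of the one-step laws, so it obeys the same bound. Hence
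$$
\mathrm{TV}(\tilde P,Q)\le\sqrt{1-(1-1/128)^2}\le1/8 .
$$
It follows that
$$
\tfrac14\ge P(\text{failure})\ge\tilde P\big(\text{failure},\,S_n\le\tfrac1{16}\big)\ge\tfrac12-16n\Gamma-\tfrac18,
$$
which gives $\Gamma\ge1/(128n)$. ∎

## Appendix C. Proof of Lemma 3

Write $\omega=\omega(\theta,\sin\theta/\sqrt d)$. Draw $u$ uniformly, and run a learner witnessing $N_R(\varepsilon)\le n$ on labels with signal $G_\theta(u^\top x)$. Let $\mathcal L$ consist of its output and the vectors $\pm x_i/\|x_i\|$ for its nonzero queries, so $|\mathcal L|\le2n+1$.

This run can be coupled to agree with the true run until a query has $|u^\top x_i|>\cos\theta$. Such a query puts a vector within angle $\theta$ of $u$ into $\mathcal L$. Since $\theta\ge\varepsilon$, the list contains such a vector with probability at least $3/4$.

Define $\tau\in(0,\pi/6)$ by $\sin\tau=\frac12\sin\theta$. Given $u$, draw a uniform unit vector $\zeta\perp u$ independently of the run, and set
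$$
V=u\cos\tau+\zeta\sin\tau,\qquad\zeta'=u\sin\tau-\zeta\cos\tau .
$$
The pair $(V,\zeta')$ is again a uniform orthonormal pair. Call the joint law $P$. Let $Q$ be the law with the same $(u,\zeta)$ in which a query $x$ is answered with signal
$$
b(x)=\text{the projection of } G_\theta(V^\top x/\cos\tau)\text{ onto }\Big[-\frac{\pi-\omega}2,\frac{\pi-\omega}2\Big].
$$
We bound $\mathrm{KL}(P\|Q)$ from both sides.

**Upper bound.** Under $P$, condition on $u$ and on the history up to a query $x$. The vector $\zeta$ is still uniform in $u^\perp$, however the query was chosen. Write $u^\top x=\cos\alpha$, and let $\cos\alpha'$ be the projection of $V^\top x/\cos\tau$ onto $[-1,1]$, with $\alpha,\alpha'\in[0,\pi]$. By concavity of the sine,
$$
\tfrac12|\alpha-\alpha'|\sin\alpha\le|\cos\alpha-\cos\alpha'|\le\tan\tau\,|\zeta^\top x|\le\sin\theta\,\sin\alpha\,|Z| ,
$$
with $Z$ distributed as in (1). Thus $|\alpha-\alpha'|\le2|Z|\sin\theta$. This also holds when $\sin\alpha=0$, because then $\alpha'=\alpha$. By (5),
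$$
D:=|G_\theta(u^\top x)-b(x)|\le(2+2\sqrt d\,|Z|)\,\omega .
$$
Suppose $\omega>0$. We have $\cos b\ge\omega/\pi$, and $|\sin a-\sin b|\le D\cos b+D^2/2$ whenever $|a-b|=D$. By (4), the label contributes at most $(D+2D^2/\omega)^2$ to the divergence. This has expectation at most $C\omega^2$. If $\omega=0$, the contribution is zero. The chain rule gives
$$
\mathrm{KL}(P\|Q)\le Cn\omega^2 .
$$

**Lower bound.** Let $E$ be the event that some $x\in\mathcal L$ satisfies
$$
\|x-(V^\top x)V\|\le3\sin\tau\qquad\text{and}\qquad\zeta'^\top x\ge\tfrac12\sin\tau\cos\theta .
$$
Under $P$, take the first $x\in\mathcal L$ within angle $\theta$ of $u$, if there is one. It meets the first condition because $\sin\theta+\sin\tau=3\sin\tau$. Also $\zeta'^\top x\ge\sin\tau\cos\theta-|\zeta^\top x|$. Given $u$ and the run, $\mathrm E(\zeta^\top x)^2\le\sin^2\theta/(d-1)$. So the second condition fails with probability at most $16/((d-1)\cos^2\theta)\le1/3$. Hence $P(E)\ge1/2$.

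Under $Q$, given $V$ and the run, $\zeta'$ is uniform in $V^\perp$. By (1),
$$
Q(E)\le(2n+1)\Pr\Big(Z\ge\frac{\cos\theta}6\Big)\le(2n+1)\,e^{-(d-1)\cos^2\theta/72}.
$$
Since $d\cos^2\theta\ge\Lambda$, data processing yields
$$
\mathrm{KL}(P\|Q)\ge P(E)\log\frac1{Q(E)}-\log2\ge c\,d\cos^2\theta .
$$
Comparing the two bounds proves the lemma. ∎

## Appendix D. Proof of Lemma 4

Write $\omega=\omega(\theta_-,sr/\sqrt k)$.

**The case $ds^2>4\Lambda$.** Let $\theta'=\max\{\theta_-,\varepsilon\}$. Then $\cos\theta'\ge s/2$ and $\sin\theta'\le4r$. Here $sr/\sqrt k=r/\sqrt d$, so (5) and Lemma 3 give
$$
\omega\ge\tfrac14\,\omega(\theta',\sin\theta'/\sqrt d)\ge c\sqrt{k/n}.
$$
This implies (a).

**The case $ds^2\le4\Lambda$.** Let $\theta=\arccos s$ and $\theta_0=\max\{\theta,2\varepsilon\}\le8\theta$. Draw $u$ uniformly from the cap of radius $\theta_0$ around a fixed unit vector $u_0$. For $\alpha\le\pi/2$, the area of a cap of radius $\alpha$ is proportional to
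$$
\mathrm{cap}(\alpha)=\int_0^\alpha\sin^{d-2}y\,dy=\sin^{d-1}\alpha\int_0^1\frac{y^{d-2}\,dy}{\sqrt{1-y^2\sin^2\alpha}} .
$$
The first form gives $\mathrm{cap}(\varepsilon)\le\frac12\mathrm{cap}(\theta_0)$. The second gives $\mathrm{cap}(\arccos t)/\mathrm{cap}(\theta_0)\le p(t)$ for $t\ge s$.

Apply Lemma 2 with $b(x)=G_{\theta_-}(u_0^\top x)$. Some $x\ne0$ satisfies
$$
\mathrm E\big(G(u^\top x)-b(x)\big)^2\ge1/(256n). \tag{7}
$$
Lifting $x$ to a unit vector in $\mathbb R^{d+1}$ shows that $\arccos(u^\top x)$ and $\arccos(u_0^\top x)$ differ by at most $\theta_0$. After projection onto $[\theta_-,\pi-\theta_-]$, they differ by at most $\min\{8\theta,\pi-2\theta\}\le4\pi sr$. By (5),
$$
|G_{\theta_-}(u^\top x)-b(x)|\le C\sqrt k\,\omega .
$$
Put $T=\max\{s,|u^\top x|/\|x\|\}$ and $D=G(T)-G(s_-)$. Then $|G(u^\top x)-G_{\theta_-}(u^\top x)|\le D$. So (7) implies that $k\omega^2\ge c/n$ or $\mathrm ED^2\ge c/n$. The first alternative gives (a), because $k\le4\Lambda$.

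For the second, let
$$
A=\sup_{t\in[s,1)}p(t)\big(G(t)-G(s_-)\big)^2 .
$$
Both $A$ and $D^2$ are less than $3$, and $D^2\le A/p(T)$ almost surely. The cap bound gives $\Pr(p(T)\le y)\le2y$, so $\Pr(D^2\ge y)\le2A/y$. Integrating,
$$
c/n\le\mathrm ED^2\le A\big(1+2\log(3/A)\big).
$$
Hence $A\ge c/(n\Lambda)$, which gives (b). ∎

## Appendix E. Proof of Theorem 1

Write $u=sv+r\zeta$ with $\zeta\perp v$ a unit vector. For a uniform unit vector $g\perp v$, put $Z=\zeta^\top g$ and $h=rZ$. The level of $x(\psi)$ is
$$
\ell(\psi)=s\cos\psi+h\sin\psi .
$$
So the law of a test's answer $\sigma$ depends on $g$ only through $Z$. By (P1), $\sigma\in\{0,\operatorname{sign}Z\}$. Define
$$
q=\Pr(\sigma\ne0),\qquad q'=\Pr\Big(\sigma\ne0,\ |Z|\ge\frac1{2\sqrt d}\Big).
$$
We show in each case of Lemma 4 that some test and precision satisfy
$$
q'\ge\tfrac3{16}q,\qquad M_\nu q'\ge100k. \tag{8}
$$

### E.1 Case (a): The Guided Test

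**A steep interval.** Let $\beta=sr/(200\Lambda\sqrt k)$. By (5) and the oddness of $G$, there are angles in $[\theta_-,\pi/2]$, at distance at most $\beta$, whose cosines $t_1<t_2$ satisfy
$$
\Delta:=G(t_2)-G(t_1)\ge c\sqrt{k/n}\,\Lambda^{-2}.
$$
Note that $t_2-t_1\le\beta\sqrt{1-t_1^2}$. Put $\chi=1-t_1/s$, so $r^2/(10\Lambda)\le\chi\le1$. Then $1-t_1\le r^2+\chi\le11\Lambda\chi$, and therefore
$$
t_2-t_1\le W:=5\beta\sqrt{\Lambda\chi}=\frac{sr}{40}\sqrt{\frac\chi{k\Lambda}} .
$$
Using $r^2\le10\Lambda\chi$, $s/\sqrt k\le1/\sqrt d$, and the lower bounds on $s$ and $r$, we obtain
$$
W\le\frac{s\chi}{12},\qquad W\le\frac r{40}\sqrt{\frac\chi d},\qquad W\ge e^{-\Lambda}. \tag{9}
$$
Choose a power of two $\nu\in(\Delta/24,\Delta/12]$. Then $B\nu^2\ge ck\Lambda\ge600k$, so $\nu$ is a precision.

**A critical value that locates such an interval.** We claim that there are a critical value $y$ and levels $t'\le t''$ such that
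$$
t''-t'\le4W,\qquad|t'|,|t''|\le t_1+2W<s,
$$
$$
G(t)\le y-6\nu\ \text{ for } t<t',\qquad G(t)\ge y+6\nu\ \text{ for } t>t''. \tag{10}
$$
If $t_1<W$, take $y=0$ and $t''=-t'=t_1+W$. This works because $G$ is odd and $G(t_1+W)\ge\Delta$.

If $t_1\ge W$, let $2^{-j}$ be the least power of two that is at least $W/t_1$. By (9), $0\le j\le2\Lambda$. The number $Rt_1$ belongs to the set (3), so $\tau_{\nu,j}\le Rt_1$. Take
$$
t'=\tau_{\nu,j}/R,\qquad t''=(1+2^{-j})t',\qquad y=F(\tau_{\nu,j}-)+6\nu .
$$
Then $0<t'\le t_1$ and $t''-t'\le2^{-j}t_1\le2W$, and (10) follows from (3). This proves the claim.

**The search.** Since $\ell(0)=s>t''$ and $\ell(\pi)=-s<t'$, the bisection for $y$ maintains
$$
G(\ell(\psi_1))\ge y-\nu,\qquad G(\ell(\psi_2))\le y+\nu .
$$
By (10), $\ell(\psi_1)\ge t'$ and $\ell(\psi_2)\le t''$. At the end these two levels differ by at most $\pi4^{-\Lambda}\le W$. So both lie in $[t'-W,t''+W]$.

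Now suppose $|Z|\ge1/(2\sqrt d)$. We claim that $2|h|\sin\psi_i>5W$ for $i=1,2$. Otherwise, by (9),
$$
s|\cos\psi_i|\le|\ell(\psi_i)|+\tfrac52W\le t_1+\tfrac{11}2W\le s(1-\chi/2).
$$
Then $\sin^2\psi_i\ge\chi/2$, and $2|h|\sin\psi_i\ge r\sqrt{\chi/(2d)}>5W$, a contradiction.

If $h>0$, it follows that $\ell(-\psi_1)=\ell(\psi_1)-2h\sin\psi_1<t''-4W\le t'$. If $h<0$, then likewise $\ell(-\psi_2)>t''$. Either way, one of the compared pairs has signals at least $5\nu$ apart, and the answer is nonzero by (P2). By (1), $q'\ge3/16$, which gives (8).

### E.2 Case (b): The Blind Test

Take $t$ from Lemma 4(b), and put $\Delta=G(t)-G(s_-)$ and $\rho=\sqrt{1-t^2}/r\le1$. Choose a power of two $\nu\in(\Delta/10,\Delta/5]$. Then
$$
B\nu^2\rho^{d-1}\ge c\Lambda^4, \tag{11}
$$
so $\nu$ is a precision. Lemma 4(b) also gives $\rho^{d-1}\ge e^{-\Lambda}$, and hence $1-\rho^2\le2\Lambda/(d-1)$.

**A favorable direction.** Define $z_1,z_2>0$ by $1-z_i^2=\rho^2(1-i/d)$. Then $z_1^2\ge1/d$ and $z_2^2\le6\Lambda/d$. For $d\ge3$, the density of $Z$ is at least $c\sqrt d\,(1-y^2)^{(d-4)/2}$. Multiplying it by $y/z_2\le1$ and integrating,
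$$
\Pr(z_1\le Z\le z_2)\ge\frac{c\sqrt d\,\rho^{d-2}}{z_2(d-2)}\Big[\big(1-\tfrac1d\big)^{\frac{d-2}2}-\big(1-\tfrac2d\big)^{\frac{d-2}2}\Big]\ge\frac{c\rho^{d-2}}{\sqrt\Lambda}.
$$
Here the bracket is bounded below because it is positive and tends to $e^{-1/2}-e^{-1}$. For $d=2$ we have $z_2=1$ and the probability is $1/2$, so the final bound still holds.

**A favorable angle.** Fix $Z\in[z_1,z_2]$. Write $\ell(\psi)=a\cos(\psi-\psi_0)$, where $a^2=s^2+h^2$ and $\psi_0=\arcsin(h/a)$. Then
$$
a^2=1-r^2(1-Z^2)\ge t^2+\frac{r^2\rho^2}d,\qquad\sin^2\psi_0\ge\frac{r^2}{ds^2+r^2}\ge\frac{r^2}{5\Lambda}.
$$
Let $\beta=\arccos(t/a)$. Every $\psi\in[\psi_0,\psi_0+\beta]\subseteq[e^{-\Lambda},\pi]$ satisfies
$$
\ell(\psi)\ge t,\qquad\ell(-\psi)\le s\cos\psi_0\le s\big(1-\tfrac12\sin^2\psi_0\big)\le s_- .
$$
For such $\psi$ the answer is nonzero by (P2). Since $\beta\ge\sin\beta\ge r\rho/(a\sqrt d)$ and $\psi_0\le\pi h/(2a)$, we have $\beta/\psi_0\ge c\rho/\sqrt\Lambda$. The test therefore draws such an angle with probability at least $c\rho\Lambda^{-3/2}$.

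Altogether $q\ge c\rho^{d-1}\Lambda^{-2}$, and (11) gives $M_\nu q\ge c\Lambda^2$. By (P3), the probability of a nonzero answer is nondecreasing in $|Z|$. Chebyshev's association inequality and (1) then give $q'\ge3q/16$. Since $k\le4\Lambda$, (8) follows.

### E.3 Combining the Answers

Consider a batch satisfying (8), with $M=M_\nu$, and write $g_i=Z_i\zeta+g_i'$. By Chebyshev's inequality, with probability at least $0.96$ there are at least $Mq'/2$ indices with $\sigma_i\ne0$ and $|Z_i|\ge1/(2\sqrt d)$. In that case
$$
\zeta^\top\sum_i\sigma_ig_i=\sum_i|\sigma_iZ_i|\ge\frac{Mq'}{4\sqrt d}.
$$
Given all the pairs $(Z_i,\sigma_i)$, the vectors $g_i'$ are independent and symmetric. Thus $\mathrm E\|\sum_i\sigma_ig_i'\|^2\le Mq$, and this squared norm is at most $10Mq$ with probability at least $0.9$.

When both events occur, (8) shows that the ratio of the component along $\zeta$ to the orthogonal component is at least $c\sqrt{k/d}\ge cs$. So with probability at least $0.86$, the batch output has inner product at least $csr$ with $u$.

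By Hoeffding's inequality, at least half of the $\Lambda$ batches of this kind have this property, except with probability $e^{-\Lambda/4}$. There are at most $2\Lambda^2$ batches in total, and every output has nonnegative inner product with $u$. Therefore $u^\top z\ge csr/\Lambda$, which determines $C_1$. ∎

## Appendix F. Proof of Theorem 3

In this appendix, constants may depend on $d,\kappa,K$.

**Part 1.** The set (6) lies between the centered balls of radii $1/4$ and $1$. On the unit ball, $|m(w_*^\top x)|$ is within constant factors of $|u^\top x|^{\kappa-1}$. Let $w$ make angle $\vartheta$ with $u$, and integrate in polar coordinates in their plane. The probability of disagreement is $\Theta(\vartheta)$ and the excess risk is $\Theta(\vartheta^\kappa)$, which gives (2). All classifiers within angle $\vartheta$ of $u$ agree outside the slab $|u^\top x|\le\vartheta$, which has mass $O(\vartheta)$. So the disagreement coefficient is bounded.

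**Part 2.** The support $\mathcal X$ contains every point of the open ball at which the second inequality in (6) is strict. Being closed, it also contains the disc $\{\|x\|\le1,\ x_d=0\}$.

For $w$ in the shell $\mathcal W=\{2\le\|w\|\le4\}$, let $J(w)=\{x:\|x\|<1,\ w^\top x=1\}$. Say that $w$ has

- *type A* if some $x\in J(w)$ satisfies (6) strictly;
- *type B* if $w_d\ne0$ and $\sum_{i<d}w_i^2>1$.

For large $K$, every $w\in\mathcal W$ has one of these types. Otherwise there are vectors $w^K$ of neither type that converge to some $w$ along a sequence $K\to\infty$. Type B is an open condition, so $w$ does not have it. Each $x\in J(w)$ is the limit of the points $x/(x^\top w^K)$, which eventually lie in $J(w^K)$. At these points $|w_0^\top\cdot|$ is within $1/K$ of $1$. Hence $|w_0^\top x|=1$ on $J(w)$. This set is connected and spans $\mathbb R^d$, so $w=\pm w_0$. Both vectors have type B, a contradiction.

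Fix $w^\circ\in\mathcal W$. If it has type A, choose $d$ linearly independent points $a_i\in J(w^\circ)$ that satisfy (6) strictly. Otherwise choose $d-1$ linearly independent points $a_i\in J(w^\circ)\cap\{x_d=0\}$. For small $\xi>0$, the segments $\{\lambda a_i:|\lambda-1|\le\xi\}$ lie in $\mathcal X$. There is a neighborhood of $w^\circ$ on which two further properties hold.

- Each number $1/(w^\top a_i)$ lies within $\xi/2$ of $1$.
- The vector $w$ is a Lipschitz function of $\|w\|$ and the numbers $w^\top a_i$.

For type A, the second property amounts to solving a linear system. For type B, the system determines $w_1,\dots,w_{d-1}$, and then
$$
w_d=\operatorname{sign}(w_d^\circ)\Big(\|w\|^2-\sum_{i<d}w_i^2\Big)^{1/2},
$$
where the radicand stays away from zero. Cover $\mathcal W$ by finitely many such neighborhoods.

The learner first queries each point $e_i/5$ a constant number of times. Since $m$ is continuous and strictly increasing on $[-4/5,4/5]$, this estimates $w_*$ to within a quarter of a Lebesgue number of the cover, with probability at least $7/8$. The learner thereby identifies a neighborhood that contains $w_*$.

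Along each of the associated segments, the probability of the label $+1$ is nondecreasing. It is at most $5/8$ up to $\lambda=1/(w_*^\top a_i)$ and equals $3/4$ beyond. We use the following case of [8, Theorem 1.1]. Given $M$ coins with nondecreasing biases $p_j$ that cross $11/16$, a total of $O(\log M+\log\frac1\delta)$ flips suffice to find, with probability $1-\delta$, an index $j$ such that $[p_j,p_{j+1}]$ comes within $1/32$ of $11/16$.

Apply this to a grid of $O(1/\varepsilon)$ points on each segment, with $\delta=1/(8d)$. The only valid interval is the one containing the jump. So $O(\log\frac1\varepsilon)$ labels determine every $w_*^\top a_i$ to within any prescribed constant multiple of $\varepsilon$. The Lipschitz reconstruction proves part 2.

On the full ball, the type A construction is available at every $w^\circ$ and does not use the norm. This proves the last assertion of the theorem.

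**Part 3.** Assume $17\varepsilon<1/K$, and let $w'=w_0+17\varepsilon e_d\in\mathcal W$. Its angle with $w_0$ is $\arctan(1+17\varepsilon/2)-\pi/4>2\varepsilon$. For every $x\in\mathcal X$, (6) gives
$$
|w'^\top x-w_0^\top x|=17\varepsilon|x_d|\le17\varepsilon K\,\operatorname{dist}\big(w_0^\top x,\{-1,1\}\big).
$$
So the two margins are equal, or they lie in the same one of the intervals $[-4,-1)$, $(-1,1)$ and $(1,4]$. On each of these intervals, $F$ is Hölder continuous with exponent $\min\{\kappa-1,1\}$. Therefore
$$
\sup_{x\in\mathcal X}|F(w'^\top x)-F(w_0^\top x)|=O\big(\varepsilon^{\min\{\kappa-1,1\}}\big).
$$
Lemma 2, with the uniform prior on $\{w_0,w'\}$ and $b(x)=F(w_0^\top x)$, completes the proof. ∎
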